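\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EB}{\mathbf{E}}
\newcommand{\Var}{\operatorname{\mathbf{Var}}}
\newcommand{\Cov}{\operatorname{\mathbf{Cov}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of anomalous scaling for\\
Metropolis-Hastings chains with rough target densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Vogrinc and Kendall used a fractional Brownian path of Hurst index $H$ to build
product targets in dimension $n$ for which the proposal variances of Random walk
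Metropolis (RWM) and the Metropolis adjusted Langevin algorithm (MALA) scale as
$n^{-1/H}$ and $n^{-1/(2+H)}$, in place of the classical $n^{-1}$ and $n^{-1/3}$.
We give a short, elementary proof of both theorems. After multiplication by a
power of the step size, the quadratic functional that governs the acceptance
probability is monotone in the step size. One variance bound therefore gives its
almost sure limit, for all continuous weights with exponential decay at once, and
the dependence between the target and its own increments never has to be estimated.
The proof removes the smallness condition on the MALA localisation parameter and
corrects a factor of $4$ in the MALA limiting variance. It also shows that the
anomalous rates are optimal almost surely, which was shown before only in probability.
\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal scaling theory tells the user of a Markov chain Monte Carlo method how to
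shrink the proposal as the dimension $n$ grows. For smooth product targets the
proposal variance should be of order $n^{-1}$ for RWM \citep{RGG} and $n^{-1/3}$
for MALA \citep{RR}. For RWM the smoothness assumptions were weakened by
\citet{DLMR} and \citet{ZBK}. \citet{VK} showed that they cannot be dropped for
either algorithm: perturbing a Normal density by a path of fractional Brownian
motion (fBM) produces different, anomalous, rates.

The difficulty in their theorems is to find, for almost every path, the decay of
the second moment of the log acceptance ratio. This moment is essentially an
integral of squared increments of the path against the target density, which is
built from the same path. Vogrinc and Kendall estimate high moments of the whole
integral. This requires variants of Isserlis' theorem with exponential weights, a
colouring argument for pairings, three successive approximations of the integral,
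and bounds on the correlation between increments and potential. For MALA it also
requires exponential moments of the potential and of the proposal density.
We know of no other proof. \citet{VLZ} apply the central limit theorem of
\citet{VK} to smooth targets. The main theorem in the recent unified treatment of
\citet{DSZ} assumes that the rescaled log acceptance ratio converges pointwise,
which fails for rough targets.

Our proof needs none of the estimates just listed. It rests on three observations.
\begin{enumerate}
\item The squared increments define a random \emph{measure}. Once this measure
converges weakly for almost every path, we can fix the path and use the target
density as a test function.
\item The Normal kernel $e^{-h^2/(2s^2)}$ increases with the step size $s$.
So it is enough to prove convergence along a sequence $s=j^{-p}$, with $p$ as large
as we please, and for this Chebyshev's inequality suffices.
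\item By detailed balance, the characteristic function of a log acceptance ratio is
the expectation of a bounded \emph{even} function of that ratio. The central limit
theorem, including its mean, then follows from one Taylor expansion.
\end{enumerate}

Several ingredients are borrowed. The reduction to a second moment, and the
expansions that isolate a Gaussian leading term, come from \citet{VK}.
Lemma~\ref{lem:clt} is a case of their Theorem~8 with a shorter proof; the
phenomenon goes back to Le~Cam's theory of likelihood ratios
\citep[see][Chapters 6--7]{vdV}. Lemma~\ref{lem:key} belongs to the family of almost
sure laws for small increments of \citet{W}, \citet{AW} and \citet{MR}. Variance
bounds along a polynomial sequence are standard there
\citep[see also][Lemma 6.3]{LR}, and \citet[Lemma 3.1]{MR} also insert a
path-dependent weight after fixing the path. Filling the gaps of a sequence by
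monotonicity is familiar from the strong law of large numbers \citep{Et}.
Our proof invokes none of these results. Its only tool beyond basic probability is
Kolmogorov's continuity criterion.

Section~\ref{sec:results} states the two theorems. Sections~\ref{sec:clt}
and~\ref{sec:fbm} prove three lemmas, which Section~\ref{sec:scaling} combines into
a criterion for anomalous scaling. Sections~\ref{sec:rwm} and~\ref{sec:mala} check
the criterion for RWM and MALA, and this completes the proof.
Section~\ref{sec:discussion} draws a consequence for the expected squared jump
distance. The appendix, which is not needed for the two theorems, recovers the
abstract result through which Vogrinc and Kendall derived them.

\section{Main results}\label{sec:results}

Let $\pi$ be a positive probability density on $\R$ and put $V=\log\pi$. Let
$X\sim\pi$ and $Z\sim N(0,1)$ be independent. For a step size $s>0$, one coordinate
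of the proposal is
\[
Y=X+sZ\quad\text{(RWM)},\qquad\qquad Y=X+sZ+\tfrac12s^2V'(X)\quad\text{(MALA)}.
\]
Write $q_s(x,y)$ for the proposal density and
\[
\rho_s=\log\frac{\pi(Y)\,q_s(Y,X)}{\pi(X)\,q_s(X,Y)}
\]
for the log acceptance ratio. The stationary chain with target $\pi^{\otimes n}$ has
acceptance probability
$\alpha_n(s)=1\wedge\exp(\rho_{s,1}+\dots+\rho_{s,n})$, where the $\rho_{s,i}$ are
independent copies of $\rho_s$. Both theorems assert, for suitable step sizes $s_n$,
the weak convergence
\begin{equation}\label{eq:limit}
\alpha_n(s_n)\quad\xrightarrow{w}\quad
1\wedge\exp\big(N(-\tfrac12\sigma^2,\sigma^2)\big)\qquad(n\to\infty).
\end{equation}

Fix $H\in(0,1)$ and let $(B_x:x\in\R)$ be a two-sided fBM, that is, a continuous
centred Gaussian process with $B_0=0$ and $\EB(B_x-B_y)^2=|x-y|^{2H}$. The bold
symbols $\EB,\Var,\Cov$ refer to the law of $B$. The symbol $\E$ and the convergence
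\eqref{eq:limit} refer to the algorithm, with the path $B$ held fixed.

\begin{thm}[Anomalous scaling for RWM; {\citealp[Theorem 1]{VK}}]\label{thm:rwm}
For almost every path $B$ the following holds for all $\ell>0$. The function
$\xi(x)=\exp(B_x-x^2/2)$ is integrable, and RWM with $\pi=\xi/\int\xi$ and
$s_n^2=\ell^2n^{-1/H}$ satisfies \eqref{eq:limit} with
\[
\sigma^2=\ell^{2H}\,\frac{2^H\,\Gamma(H+\frac12)}{\sqrt\pi}.
\]
\end{thm}

For MALA the perturbation is localised by the bounded Lipschitz function
$\varphi_c(x)=\min\{1,c^{3/(2H)}|x|^{-3}\}$.

\begin{thm}[Anomalous scaling for MALA; {\citealp[Theorem 2]{VK}}]\label{thm:mala}
For almost every path $B$ the following holds for all $c>0$ and $\ell>0$. The function
\[
\xi(x)=\exp\Big(-\frac{x^2}{2}+x^2\int_0^1B_{xt}\,\varphi_c(xt)(1-t)\dd t\Big)
\]
is integrable, and MALA with $\pi=\xi/\int\xi$ and $s_n^2=\ell^2n^{-1/(2+H)}$
satisfies \eqref{eq:limit} with
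\[
\sigma^2=\ell^{4+2H}\,\frac{2^{H-1}\,\Gamma(H+\frac52)}{\sqrt\pi}\,
\frac{H}{(1+H)(2+H)(1+2H)}\int_\R\varphi_c(x)^2\pi(x)\dd x\;>\;0.
\]
\end{thm}

\begin{rem}
The original statement of Theorem~\ref{thm:mala} requires $c$ to be small. It also
has $2^{H+1}$ where we have $2^{H-1}$ (we refer throughout to the arXiv version).
That factor of $4$ is a slip: the leading term $M_n$ in Section~7 of \citet{VK} is
defined without the factor $\frac12$ present in the Taylor expansion from which it
comes. As a check, at $H=1$ our numerical coefficient equals $\frac5{48}$, the
coefficient of $\E[V'''(X)^2]$ in the smooth theory of \citet{RR}.
\end{rem}

\section{A central limit theorem for log acceptance ratios}\label{sec:clt}

\begin{lem}\label{lem:clt}
For each $n$ let $(X,Y)$ have a density $f=f_n$ on $\R^2$, and put
$\rho=\rho^{(n)}=\log\big(f(Y,X)/f(X,Y)\big)$. If $n\,\E\rho^2\to\sigma^2<\infty$ and
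$n\,\E\rho^4\to0$, then the sum of $n$ independent copies of $\rho$ converges weakly
to $N(-\frac12\sigma^2,\sigma^2)$.
\end{lem}

\begin{proof}
For large $n$ the variable $\rho$ is almost surely finite, so we may integrate over
the symmetric set where $f(x,y)f(y,x)>0$. On this set
\[
\Big(1+\tanh\frac{\rho(x,y)}2\Big)f(x,y)=\frac{2f(x,y)f(y,x)}{f(x,y)+f(y,x)}
\]
is symmetric in $(x,y)$; this is detailed balance for the rule of \citet{Ba}. Fix
$t\in\R$. Since $\sin(t\rho(x,y))$ is antisymmetric,
$\E[\sin(t\rho)(1+\tanh(\rho/2))]=0$. Hence
\[
\E e^{it\rho}=\E\psi(\rho),\qquad\text{where }\psi(u)=\cos(tu)-i\sin(tu)\tanh(u/2).
\]
The function $\psi$ is smooth, even and bounded, so
$|\psi(u)-1+\frac12(t^2+it)u^2|\le C_tu^4$ for all real $u$. It follows that
$n(\E e^{it\rho}-1)\to-\frac12(t^2+it)\sigma^2$. Therefore
$(\E e^{it\rho})^n\to\exp(-\frac12(t^2+it)\sigma^2)$, which is the characteristic
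function of $N(-\frac12\sigma^2,\sigma^2)$.
\end{proof}

\section{Two properties of fractional Brownian paths}\label{sec:fbm}

Fix once and for all an exponent $\gamma$ with $H/2<\gamma<H$. The letter $C$ denotes
a finite constant that may change from line to line. The first property is routine
and will control all the error terms.

\begin{lem}\label{lem:holder}
Almost surely $B_x=o(x^2)$ as $|x|\to\infty$, and there is a constant $C$, depending
on the path, such that $|B_x-B_y|\le C(1+|x|+|y|)^2|x-y|^\gamma$ for all $x,y\in\R$.
\end{lem}

\begin{proof}
Let $K_j$ be the $\gamma$-H\"older constant of $B$ on $[j,j+1]$, for $j\in\mathbb Z$.
Kolmogorov's criterion \citep[Theorem I.2.1]{RY} says that the bound
$\EB|B_x-B_y|^p\le C|x-y|^{pH}$ implies $\EB K_0^p<\infty$ when $\gamma<H-1/p$. This
holds for large $p$. The $K_j$ have the same law, so $\sum_jK_j^2/(1+j^2)$ has finite
mean, and hence $K_j=o(|j|)$ almost surely. Cutting the interval between $x$ and $y$
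at the integers gives
\[
|B_x-B_y|\le(2+|x|+|y|)\,\Big(\max_{|j|\le1+|x|+|y|}K_j\Big)\,(1\wedge|x-y|)^\gamma .
\]
Both claims follow, the first by taking $y=0$.
\end{proof}

The second property is the heart of the proof. Let $k\ge0$ be an integer and let
$\mu$ be a finite signed measure on $[0,1]$ of total mass zero. Put $\beta=k+H$ and
\begin{gather}
D(x,h)=h^k\int B_{x+th}\,\mu(\mathrm dt),\qquad
r(u)=-\frac12\iint|u+t-t'|^{2H}\mu(\mathrm dt)\mu(\mathrm dt'),\notag\\
\kappa=r(0)\,\E|Z|^{2\beta}
=r(0)\,\frac{2^\beta\,\Gamma(\beta+\frac12)}{\sqrt\pi}.\label{eq:kappa}
\end{gather}
Write $g$ for the standard Normal density.

\begin{lem}\label{lem:key}
Almost surely, simultaneously for all continuous $w$ such that $e^{|x|}w(x)$ is bounded,
\[
\lim_{s\downarrow0}\;s^{-2\beta}\iint w(x)\,D(x,sz)^2g(z)\dd z\dd x
=\kappa\int w(x)\dd x .
\]
\end{lem}

\begin{proof}
We show that almost surely, as $s\downarrow0$, the measures
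\[
m_s(\mathrm dx)=s^{-2\beta}e^{-|x|}\Big(\int D(x,sz)^2g(z)\dd z\Big)\dd x
\]
converge weakly to $m(\mathrm dx)=\kappa e^{-|x|}\dd x$. The lemma then follows by
integrating the bounded continuous function $e^{|x|}w(x)$. It suffices to prove that
$m_s(I)\to m(I)$ almost surely for each of the countably many intervals
$I=(-\infty,b)$, $b\in\mathbb Q\cup\{\infty\}$. Fix such an $I$ and put
\[
A(h)=\int_Ie^{-|x|}D(x,h)^2\dd x,\qquad\text{so that}\qquad
m_s(I)=s^{-2\beta}\int A(sz)g(z)\dd z .
\]

\emph{Mean and variance.} Since $\mu$ has mass zero, for $h\ne0$
\[
\EB[D(x,h)D(y,h)]=|h|^{2\beta}\,r\Big(\frac{x-y}h\Big).
\]
Taking $x=y$ shows that $\EB\,m_s(I)=m(I)$. For $|u|\ge2$, Taylor's formula writes
$|u+t-t'|^{2H}$ as an affine function of $t-t'$, which $\mu\otimes\mu$ annihilates,
plus an error of at most $C|u|^{2H-2}$. Thus $r(u)^2\le C|u|^{4H-4}$ for $|u|\ge2$.
As $r$ is continuous and $H<1$, we get $r(u)^2\le C|u|^{H-1}$ for all $u\neq0$.
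Centred jointly Normal variables satisfy $\Cov(U^2,W^2)=2\Cov(U,W)^2$, so
\[
\Var A(h)=2|h|^{4\beta}\iint_{I^2}e^{-|x|-|y|}\,r\Big(\frac{x-y}h\Big)^2\dd x\dd y
\le C|h|^{4\beta+1-H}\iint_{\R^2}\frac{e^{-|x|-|y|}}{|x-y|^{1-H}}\dd x\dd y .
\]
The last integral is finite because $H>0$. By Jensen's inequality,
\[
\Var m_s(I)\le s^{-4\beta}\int\Var A(sz)\,g(z)\dd z\le Cs^{1-H}.
\]
These variances are summable along $\tau_j=j^{-2/(1-H)}$. By Chebyshev's inequality
and the Borel-Cantelli lemma, $m_{\tau_j}(I)\to m(I)$ almost surely.

\emph{Monotonicity.} The substitution $h=sz$ gives
\[
s^{2\beta+1}m_s(I)=\int A(h)\,g(h/s)\dd h ,
\]
which is non-decreasing in $s$ because $A\ge0$. So for $\tau_{j+1}\le s\le\tau_j$,
\[
(\tau_{j+1}/\tau_j)^{2\beta+1}\,m_{\tau_{j+1}}(I)\;\le\;m_s(I)\;\le\;
(\tau_j/\tau_{j+1})^{2\beta+1}\,m_{\tau_j}(I).
\]
Since $\tau_{j+1}/\tau_j\to1$, both bounds tend to $m(I)$.
\end{proof}

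\section{Anomalous scaling in a fixed environment}\label{sec:scaling}

Given $k$ and $\mu$, fix a path $B$ for which the conclusions of
Lemmas~\ref{lem:holder} and~\ref{lem:key} hold. The law of $B$ plays no further part
in the proof. We write $U_s=\cO(s^b)$ if
\[
|U_s|\le C(1+|X|+|Z|)^C\,s^b\qquad\text{for all }0<s\le1,
\]
where $C$ may depend on the path and the target but not on $s$, $X$ or $Z$.

\begin{prop}\label{prop:criterion}
Suppose that $V=\log\pi$ is continuous, that $V(x)\sim-x^2/2$ as $|x|\to\infty$, and that
\begin{equation}\label{eq:expansion}
\rho_s=a(X)\,D(X,sZ)+\cO(s^b)
\end{equation}
for a bounded continuous function $a$ and some $b>\beta$. Put
$\theta=\kappa\int a(x)^2\pi(x)\dd x$. Then
\begin{equation}\label{eq:moments}
s^{-2\beta}\,\E\rho_s^2\to\theta\qquad\text{and}\qquad
s^{-2\beta}\,\E\rho_s^4\to0\qquad(s\downarrow0),
\end{equation}
and \eqref{eq:limit} holds for every $\ell>0$ with $s_n^2=\ell^2n^{-1/\beta}$ and
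$\sigma^2=\ell^{2\beta}\theta$.
\end{prop}

\begin{proof}
All moments of $X$ and $Z$ are finite, so the error in \eqref{eq:expansion} has $L^2$
norm $o(s^\beta)$. The first limit therefore follows from Lemma~\ref{lem:key} with
$w=a^2\pi$. Since $\mu$ has mass zero, Lemma~\ref{lem:holder} gives
\[
D(X,sZ)=(sZ)^k\int(B_{X+tsZ}-B_X)\,\mu(\mathrm dt)=\cO(s^{k+\gamma}).
\]
Hence $\E\rho_s^4\le Cs^{4k+4\gamma}$, which is $o(s^{2\beta})$ because $2\gamma>H$.
Finally $ns_n^{2\beta}=\ell^{2\beta}$, so Lemma~\ref{lem:clt} applies to
$f_n(x,y)=\pi(x)q_{s_n}(x,y)$. This gives \eqref{eq:limit}, as $u\mapsto1\wedge e^u$
is continuous.
\end{proof}

\section{Application to Random walk Metropolis}\label{sec:rwm}

\begin{proof}[Proof of Theorem~\ref{thm:rwm}]
Take $k=0$ and $\mu=\delta_1-\delta_0$. Then $\beta=H$, $D(x,h)=B_{x+h}-B_x$ and
$r(0)=1$. Since $B_x=o(x^2)$, the function $\xi$ is integrable and $V(x)\sim-x^2/2$.
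The proposal is symmetric, so
\[
\rho_s=V(X+sZ)-V(X)=D(X,sZ)-sXZ-\tfrac12s^2Z^2=D(X,sZ)+\cO(s).
\]
Proposition~\ref{prop:criterion} applies with $a\equiv1$ and $b=1$, and
\eqref{eq:kappa} gives the stated $\sigma^2$.
\end{proof}

\section{Application to the Metropolis adjusted Langevin algorithm}\label{sec:mala}

\begin{proof}[Proof of Theorem~\ref{thm:mala}]
Take $k=2$ and $\mu(\mathrm dt)=(\frac12-t)\dd t$, so that $\beta=2+H$. Substituting
$u=xt$ shows that $\log\xi(x)=-x^2/2+\int_0^xB_u\varphi_c(u)(x-u)\dd u$, whence
\[
(\log\xi)''(x)=-1+\varphi_c(x)B_x .
\]
Since $B_x=o(x^2)$, this tends to $-1$ as $|x|\to\infty$, whatever the value of $c$.
So $\xi$ is integrable, $V(x)\sim-x^2/2$, and $V'$ is Lipschitz.

Put $h=Y-X=sZ+\cO(s^2)$. Inserting the Normal proposal density in the definition of
$\rho_s$ gives
\[
\rho_s=\Big[V(Y)-V(X)-\frac h2\big(V'(X)+V'(Y)\big)\Big]
-\frac{s^2}8\big(V'(Y)^2-V'(X)^2\big).
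\]
The last term is $\cO(s^3)$ because $V'$ is Lipschitz. By integration by parts, and
because $\mu$ has mass zero, the square bracket equals
\[
h^2\int_0^1V''(X+th)\,(\tfrac12-t)\dd t
=h^2\int\varphi_c(X+th)B_{X+th}\,\mu(\mathrm dt).
\]
The Lipschitz property of $\varphi_c$ and Lemma~\ref{lem:holder} give, uniformly in
$t\in[0,1]$,
\[
\varphi_c(X+th)=\varphi_c(X)+\cO(s),\qquad
B_{X+th}=B_{X+tsZ}+\cO(s^{2\gamma}),\qquad B_{X+tsZ}=\cO(1).
\]
Together with $h^2=s^2Z^2+\cO(s^3)$, these yield
\[
\rho_s=\varphi_c(X)\,D(X,sZ)+\cO\big(s^{2+\min(1,2\gamma)}\big).
\]
Since $\min(1,2\gamma)>H$, Proposition~\ref{prop:criterion} applies with
$a=\varphi_c$. Finally
\begin{align*}
r(0)&=-\int_0^1u^{2H}\int_0^{1-u}(\tfrac12-t)(\tfrac12-t-u)\dd t\dd u\\
&=-\frac1{12}\int_0^1u^{2H}(1-3u+2u^3)\dd u=\frac{H}{8(1+H)(2+H)(1+2H)},
\end{align*}
and \eqref{eq:kappa} gives the stated $\sigma^2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

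\subsection{Expected squared jump distance}

Let $J_n(s)=\E[(Y_1-X_1)^2\alpha_n(s)]$ be the expected squared jump distance of the
first coordinate. \citet[Section 8.1]{VK} observe that $n^{1/\beta}J_n(s_n)$ has a
positive limit at the anomalous rate. For step sizes $\vartheta_n\to0$ of larger order
they obtain $n^{1/\beta}J_n(\vartheta_n)\to0$ only in probability, because their
Borel-Cantelli argument fails when $\vartheta_n$ decays slowly. The limits
\eqref{eq:moments} hold as $s\downarrow0$ through all real values, so this obstacle
disappears. (For smooth targets compare \citealp[Theorem 3]{VLZ}.)

\begin{cor}
In the setting of either theorem, the following holds for almost every path. If
$\vartheta_n\to0$ are step sizes such that $\ell_n=n^{1/(2\beta)}\vartheta_n$ tends to
$0$ or to $\infty$, then $n^{1/\beta}J_n(\vartheta_n)\to0$.
\end{cor}

\begin{proof}
For $|u|\le1$ we have $|e^{u/2}-1|\ge(1-e^{-1/2})|u|$, so
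$(e^{u/2}-1)^2\ge(u^2-u^4)/8$ for all real $u$. Since $\E e^{\rho_s}=1$ and
$\theta>0$, it follows from \eqref{eq:moments} that for small $s$
\[
\E e^{\rho_s/2}=1-\tfrac12\E(e^{\rho_s/2}-1)^2\le\exp(-\theta s^{2\beta}/20).
\]
By $1\wedge e^u\le e^{u/2}$, independence and the Cauchy-Schwarz inequality,
\[
J_n(s)\le\big(\E(Y-X)^4\big)^{1/2}\big(\E e^{\rho_s/2}\big)^{n-1}
\le Cs^2\exp\big(-(n-1)\theta s^{2\beta}/20\big).
\]
Thus $n^{1/\beta}J_n(\vartheta_n)\le C\ell_n^2\exp(-\theta\ell_n^{2\beta}/40)$ for
large $n$, and this tends to $0$.
\end{proof}

\subsection{Deterministic targets}

\citet{VK} ask which analytic features of a target cause anomalous scaling. Our proof
gives a sufficient condition. Sections~\ref{sec:scaling}--\ref{sec:mala} use only the
conclusions of Lemmas~\ref{lem:holder} and~\ref{lem:key}: a growth bound, a H\"older
bound of some order above $H/2$, and a limit for averaged squared increments. They
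apply to any deterministic function $B$ with these properties.

\appendix
\section{The general framework}

\citet[Section 5]{VK} derive their two theorems from a general one, whose hypotheses
they call the Anomalous Scaling Framework. We have not used that theorem, but it too
has a short proof once the target is treated as a test function. Monotonicity is not
available in this generality. In its place we use the equivalence of moments of
Gaussian polynomials \citep[Theorem 5.10]{Ja}: if $T$ lies in the $L^2$ closure of the
polynomials of degree at most $p$ in a Gaussian family, then
\begin{equation}\label{eq:hyper}
\EB|T|^q\le C_{p,q}\,(\EB T^2)^{q/2}\qquad\text{for all }q\ge2 .
\end{equation}

Let $\nu_1,\nu_2$ be probability densities on $\R$ with all moments finite. Put
$\nu=\nu_1\otimes\nu_2$ and write $\|\cdot\|_p$ for the norm of $L^p(\nu)$. Fix
$\beta,\eta,\ell>0$ and an integer $m>3+144\beta/\min(24\eta,1)$, and let
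$s_n=\ell n^{-1/(2\beta)}$. Consider a random target $\pi$ and random proposal
densities $q_n$, with log acceptance ratio $\rho_n(x,y)$. All random functions are
jointly measurable, and $\EB$ averages over the environment. The hypotheses below are
those of the Framework in rescaled notation, except that we omit its bound on the
correlation between $G_n$ and $K$, which is not needed.

\begin{thm}
Assume the following.
\begin{itemize}
\item[(A)] $\pi\propto e^K\nu_1$, where $K$ is a centred Gaussian process with
$\EB\int e^{2m^2K(x)}\nu_1(x)\dd x<\infty$.
\item[(B)] $s_nq_n(x,x+s_nz)=L_n(x,z)\nu_2(z)$, where
$\EB\|L_n-1\|_{4m}^{4m}\le Cs_n^{4m\eta}$.
\item[(C)] $\rho_n(x,x+s_nz)=s_n^\beta\big(G_n(x,z)+\Delta_n(x,z)\big)$, where
$\EB\|\Delta_n\|_{8m}^{8m}\le Cs_n^{8m\eta}$ and $G_n$ is a centred Gaussian process
whose variance $v(x,z)$ does not depend on $n$ and grows at most polynomially.
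\item[(D)] For a fixed polynomial $P$, the covariance $R_n$ of $G_n$ satisfies
$|R_n|\le s_n^\eta P$ outside a set of $\nu\otimes\nu$-measure at most $Cs_n^{1/2}$.
\end{itemize}
Then \eqref{eq:limit} holds in almost every environment, with
$\sigma^2=\ell^{2\beta}\iint v(x,z)\pi(x)\nu_2(z)\dd x\dd z$.
\end{thm}

\begin{proof}
The bounds in (B) and (C) are summable in $n$, because $m\eta>6\beta$. With (A), this
shows that almost surely $\|e^K\|_4<\infty$, $\|L_n-1\|_4\to0$ and
$\|\Delta_n\|_8\to0$.

For $p\in\{2,8\}$ and a Borel set $Q\subseteq\R^2$, put
$T_n=\int_Q(G_n^p-\EB G_n^p)\dd\nu$. For jointly Normal standard variables $U,W$, the
covariance of $U^p$ and $W^p$ is a polynomial in their correlation that vanishes at
$0$. Therefore, for $u,u'\in\R^2$,
\[
\big|\Cov\big(G_n(u)^p,G_n(u')^p\big)\big|
\le C\,|R_n(u,u')|\,\big(v(u)v(u')\big)^{(p-1)/2}.
\]
Integrate this using (D), and on the exceptional set use $R_n(u,u')^2\le v(u)v(u')$
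and the Cauchy-Schwarz inequality. This gives $\EB T_n^2\le C(s_n^\eta+s_n^{1/4})$.
By \eqref{eq:hyper}, $\sum_n\EB|T_n|^q<\infty$ for large $q$, so $T_n\to0$ almost
surely.

Taking $p=8$ and $Q=\R^2$ shows that $\|G_n\|_8$ is almost surely bounded. Now take
$p=2$ and let $Q$ run through the rational rectangles, whose indicators span a dense
subspace of $L^2(\nu)$. It follows that almost surely $G_n^2\to v$ weakly in
$L^2(\nu)$.

Fix an environment with all these properties. For $j=1,2$,
\[
n^j\,\E\rho_n^{2j}
=\ell^{2j\beta}\int(G_n+\Delta_n)^{2j}L_n\,e^K\dd\nu\Big/\int e^K\dd\nu .
\]
By H\"older's inequality the first integral is bounded when $j=2$, and equals
$\int G_n^2e^K\dd\nu+o(1)$ when $j=1$. By weak convergence the latter tends to
$\int ve^K\dd\nu$. Thus $n\,\E\rho_n^2\to\sigma^2$ and $n\,\E\rho_n^4\to0$, and
Lemma~\ref{lem:clt} completes the proof.
\end{proof}

\end{document}
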